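# GLOBAL SOLVABILITY FOR CONE INVARIANT TRANSFORMATIONS OVER PRODUCTS OF SYMMETRIC CONES: UNIVERSALITY AND COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Murty, a nonnegative matrix has the $\mathbf Q$-property exactly when its diagonal is positive. Gowda and Sznajder proposed extending this theorem to all linear transformations that leave a symmetric cone invariant. We show that, on product cones, invariance does not simplify the global solvability problem. To a linear transformation $N$ on an $n$-dimensional Euclidean Jordan algebra with cone $K$, we attach an explicit transformation leaving $\mathcal L^{2n+11}_+\times K\times K\times R^5_+$ invariant. When $N$ has the $\mathbf R_0$-property or $K$ is an orthant, the new transformation has the $\mathbf Q$-property if and only if $N$ does. We then prove that recognizing the $\mathbf Q$-property of cone invariant transformations is $\forall\exists\mathbb R$-complete over products of Lorentz cones and half-lines, and $\Pi_2^p$-hard over the product of one Lorentz cone and an orthant. Finally, every closed semialgebraic subset of a cube is the set where some affine family of cone invariant transformations has the $\mathbf Q$-property.

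**Key Words.** Symmetric cone, Lorentz cone, cone invariant transformation, $\mathbf Q$-property, $\mathbf R_0$-property, theory of the reals.

**Mathematics Subject Classification.** Primary 90C33, 68Q17, Secondary 15B48, 17C55

## 1. Introduction

Let $V$ be a Euclidean Jordan algebra with symmetric cone $K$. For a linear transformation $L$ on $V$ and a vector $q$, the *linear complementarity problem* $\mathrm{LCP}(L,q)$ asks for an $x$ with

$$x\in K,\qquad Lx+q\in K,\qquad \langle x,Lx+q\rangle=0.$$

One says that $L$ has the $\mathbf Q$-property (global solvability) if a solution exists for every $q$. It has the $\mathbf R_0$-property if $\mathrm{LCP}(L,0)$ has no nonzero solution. No easily checked description of the $\mathbf Q$-property is known, even when $K=R^n_+$; see [14] for a homological one. It is therefore natural to look for classes in which it reduces to the simpler $\mathbf R_0$-property.

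A leading candidate is the class $\Pi(K)$ of transformations with $L(K)\subseteq K$. The two properties agree on the following parts of this class.

(a) All of $\Pi(R^n_+)$, that is, all nonnegative matrices (Murty [13]).

(b) The transformations $X\mapsto AXA^T$ on real symmetric matrices, for symmetric $A$ (Sampangi Raman [16]) and for normal $A$ (Balaji and Parthasarathy [1]).

(c) Quadratic representations, first on the Lorentz space $\mathcal L^n$ (Malik and Mohan [11]) and then on every Euclidean Jordan algebra (Gowda and Sznajder [8]).

(d) Algebra automorphisms of $\mathcal L^n$ [8].

(e) Cone invariant transformations of rank one (Pratihar, Gowda, and Sivakumar [15]).

Gowda and Sznajder [8] proved that $\mathbf R_0$ implies $\mathbf Q$ throughout $\Pi(K)$, and they described the question of the converse as their ultimate goal. For the larger class of copositive transformations, the converse is known to fail [12]. It also fails in $\Pi(K)$, as the elementary Example 1 below shows. A counterexample, however, leaves open the possibility that some correction of the $\mathbf R_0$-condition describes global solvability in $\Pi(K)$. We show that the problem for $\Pi(K)$ is as hard as the unrestricted one.

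The paper is organized as follows.

- In Section 3, we construct a cone invariant transformation whose homogeneous problem has a single ray of solutions, and we analyze the vectors $q$ at which it can be unsolvable.

- In Section 4, we attach to an arbitrary linear $N$ on $V$ a transformation $\widehat N$ that leaves $\mathcal L^{2n+11}_+\times K\times K\times R^5_+$ invariant, where $n=\dim V$. If $N$ has the $\mathbf R_0$-property or $K=R^n_+$, then $N$ has the $\mathbf Q$-property if and only if $\widehat N$ does (Theorem 4.3). Thus, once one Lorentz cone is adjoined to the orthant, Murty's problem contains the whole classical $\mathbf Q$-matrix problem.

- In Section 5, we prove that the $\mathbf Q$-property in $\Pi(K)$ is $\forall\exists\mathbb R$-complete over products of Lorentz cones and half-lines, and $\Pi^p_2$-hard when there is only one Lorentz factor (Theorem 5.3). Hence no polynomial-time computable criterion with a single block of real quantifiers, such as the $\mathbf R_0$-property, describes it unless the real hierarchy collapses. We also show, unconditionally, that every closed semialgebraic subset of a cube is the set where an affine family of cone invariant transformations, on a suitable such product, has the $\mathbf Q$-property (Theorem 5.4). By contrast, $\mathbf R_0\cap\Pi(K)$ is convex.

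The cones in these theorems are reducible and have a Lorentz factor whose dimension grows with the input. Related complexity results are Coxson's theorem that recognizing $\mathbf P$-matrices is co-NP-complete [5], and the $\forall\exists\mathbb R$-completeness of surjectivity for functions given by algebraic circuits, due to Bürgisser and Cucker [3]. We know of no earlier hardness result for the $\mathbf Q$-property within $\Pi(K)$.

The main difficulty is that $q$ ranges over the whole space and so can destroy any system encoded in $L$. For instance, when $L\in\Pi(K)$, making $q$ positive in one factor switches that factor off. We deal with this by applying Karamardian's existence theorem to a family of shifts of $L$. As a result, unsolvability forces the part of $q$ seen by the encoded system to lie near a prescribed ray.

## 2. Preliminaries

**2.1. Euclidean Jordan algebras.** Our reference is [7]. We write $e$ for the unit element of any algebra under discussion, $r$ for the rank of $V$, and $x\ge0$ (or $x>0$) when $x$ lies in the cone (or its interior). Two elements of the cone are orthogonal exactly when their Jordan product vanishes [8, Proposition 2.2]. We may therefore use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ throughout. By the spectral theorem,

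$$\|e\|=\sqrt r,\qquad -\|x\|e\le x\le \|x\|e,\qquad\text{and}\qquad \|x\|\le \operatorname{tr}x\le\sqrt r\,\|x\|\ \text{ for } x\ge 0 .$$

For a nonzero Euclidean space $U$, let $\mathcal L(U)$ be the space of triples $g=(t,s,u)\in R\times R\times U$, with inner product $tt'+ss'+2\langle u,u'\rangle$, unit $(1,1,0)$, and cone

$$\{(t,s,u):\ t\ge0,\ s\ge0,\ ts\ge\|u\|^2\}.$$

The coordinates $((t+s)/2,(t-s)/2,u)$ identify this cone with the Lorentz cone $\mathcal L_+^{\dim U+2}$. The self-adjoint isometry

$$J(t,s,u):=(s,t,-u)$$

preserves the cone, and $\langle g,Jg\rangle=2(ts-\|u\|^2)$. If $g\neq0$ is a boundary point, the elements of the cone orthogonal to $g$ are the nonnegative multiples of $Jg$.

**2.2. Complementarity concepts.** On a product of algebras, the complementarity conditions hold factor by factor. We often specify a problem by giving, for each variable, the corresponding component of $Lx+q$. We call this the *row* of that variable.

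We use two standard facts [6]. A variable $x$ with row $x-c$ must equal $c^+$, the projection of $c$ onto the cone. If $L$ is positive definite, every $\mathrm{LCP}(L,q)$ has exactly one solution. We also need the following results.

**THEOREM 2.1** (Karamardian [9]). *If zero is the only solution of both $\mathrm{LCP}(L,0)$ and $\mathrm{LCP}(L,e)$, then $L$ has the $\mathbf Q$-property.*

**PROPOSITION 2.2** ([8, Proposition 3.1]). *A transformation $L\in\Pi(K)$ has the $\mathbf R_0$-property if and only if $\langle Lx,x\rangle>0$ whenever $0\ne x\ge0$.*

**2.3. Complexity classes.** The class $\forall\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding a sentence $\forall a\,\exists y\ \varphi(a,y)$ over the reals. Here $\varphi$ is a Boolean combination of inequalities between terms built from variables and integers by $+,-,\times$. The classes $\exists\mathbb R$ and $\forall\mathbb R$ are defined in the same way with one block of quantifiers. We call $\varphi$ *closed* if it is built from nonstrict inequalities using only "and" and "or".

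**THEOREM 2.3** (Schaefer and Štefankovič [17, Corollary 1.3]). *Deciding sentences*

$$\forall a\in[0,1]^n\ \ \exists y\in[0,1]^k\quad \varphi(a,y)$$

*with $\varphi$ closed is $\forall\exists\mathbb R$-complete.*

The result is stated in [17] for the interval $[-1,1]$; an affine substitution gives the form above. We also use the $\Pi_2^p$-completeness of deciding Boolean $\forall\exists$-sentences in conjunctive normal form with three literals per clause [18].

## 3. A cone invariant transformation with one critical ray

We begin with an example that contains the basic idea.

**Example 1.** On $\mathcal L(R)$, let $L(t,s,u)=(2s,\,t+s,\,-\frac54u)$. This transformation leaves the cone invariant, and $(1,0,0)$ solves $\mathrm{LCP}(L,0)$. The shifted transformation $L'=L-\frac54J$ satisfies

$$L'g=(\tfrac34s,\ s-\tfrac14t,\ 0),\qquad\langle L'g,g\rangle=s^2+\tfrac12ts,$$

so Theorem 2.1 applies to it. Since $L'g$ does not depend on $u$, each $\mathrm{LCP}(L',q)$ has a solution $g$ on the boundary of the cone. As $Jg\ge0$ and $\langle g,Jg\rangle=0$, this $g$ also solves $\mathrm{LCP}(L,q)$. Thus $L$ has the $\mathbf Q$-property but not the $\mathbf R_0$-property.

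We now couple a transformation of this kind to a second one. Let $V$ have dimension $n$ and rank $r$, and let $M\in\Pi(K)$ have the $\mathbf R_0$-property. Put $h:=Me$. For $0\ne x\ge0$ we have $\|x\|\langle h,x\rangle\ge\langle Mx,x\rangle>0$, so $h>0$. Fix $0<\delta\le1$ and put

$$\eta:=\Big(\frac{\delta}{10^4r^2}\Big)^2,\qquad \Phi:=\frac{100r^2}{\sqrt\eta},\qquad \kappa_1:=2\eta,\qquad\kappa_2:=\frac14 .\tag{3.1}$$

Note that $\eta\le10^{-8}$. Fix a linear map $P:V\to R^n$ with $\frac12\|x\|\le\|Px\|\le\|x\|$. On a product of spaces $\mathcal L(R^k)$ and lines, we take $P$ to be the coordinate map.

Let $U:=R^4\times R^n$, with elements $u=(a_1,b_1,a_2,b_2,v)$. For $x\in V$ and $g=(t,s,u)\in\mathcal L(U)$, define

$$\begin{aligned}
\alpha(x)&:=\frac{\operatorname{tr}x}{4r},\qquad\qquad Dx:=\frac1{16r}\,P\Big(x-\frac{\operatorname{tr}x}{r}\,e\Big),\\
Ex&:=(0,\ \eta^7\alpha(x),\ 0,\ \eta^7\alpha(x),\ Dx),\\
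Bu&:=(\kappa_1a_1+\tfrac18b_1,\ \kappa_1b_1,\ \kappa_2a_2+\tfrac18b_2,\ \kappa_2b_2,\ -\eta v),\\
f_0(g)&:=\eta t+s,\qquad\quad\ \ f(g):=f_0(g)+\eta(a_1+a_2).
\end{aligned}$$

The eigenvalues of $B$ are $\kappa_1,\kappa_2,-\eta$, and $\|B\|\le\frac38$. For $x\ge0$ and $g\ge0$,

$$\|Ex\|\le\frac{\alpha(x)}3,\qquad \|u\|\le\sqrt{ts}\le\frac{f_0(g)}{2\sqrt\eta},\qquad |f(g)-f_0(g)|\le\sqrt\eta\,f_0(g).\tag{3.2}$$

On $\mathcal L(U)\times V$, define

$$L(g,x):=\Big(\big(2s+\alpha(x),\ \ t+s+\alpha(x),\ \ -u-Bu-Ex\big),\ \ Mx+f(g)h\Big),\tag{3.3}$$

and let $z_0:=((1,0,0),0)$.

**LEMMA 3.1.** *The transformation $L$ leaves the cone invariant. The solutions of $\mathrm{LCP}(L,0)$ are the nonnegative multiples of $z_0$.*

*Proof.* Let $z=(g,x)\ge0$ and $\alpha=\alpha(x)$. By (3.2) and the Cauchy–Schwarz inequality, $f(g)\ge0$ and

$$\|u+Bu+Ex\|\le\tfrac{11}8\sqrt{ts}+\alpha\le\sqrt{2st}+\alpha\le\sqrt{(2s+\alpha)(t+\alpha)} .$$

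Hence $Lz\ge0$. Suppose that $\langle Lz,z\rangle=0$. Then $\langle Mx,x\rangle=0$, so $x=0$. It follows that $0\ge 3ts+s^2-\frac{11}4\|u\|^2\ge s^2$, whence $s=0$ and $u=0$. Conversely, $Lz_0=((0,1,0),\eta h)$ is orthogonal to $z_0$. $\square$

Write $q=((q_t,q_s,q_u),q_x)$, let $q_v$ be the $R^n$-component of $q_u$, and put

$$\sigma:=-q_t,\qquad\gamma:=q_s-q_t .$$

In $\mathrm{LCP}(L,q)$, the row of $g$ equals $(1+\kappa)Jg$ if and only if

$$(1-\kappa)s+\alpha(x)=\sigma,\qquad \kappa(t-s)=\gamma,\qquad (\kappa I-B)u=Ex-q_u .\tag{3.4}$$

Thus every solution with $g\ne0$ satisfies (3.4) for a unique $\kappa\ge-1$, and $\kappa=-1$ when $g>0$.

**LEMMA 3.2.** *Suppose that $q^k\to q$, that $\sigma>0$ for the limit $q$, and that $z^k$ solves $\mathrm{LCP}(L,q^k)$. Then the sequence $z^k$ is bounded.*

*Proof.* Otherwise, by Lemma 3.1, there is a subsequence with $t_k\to\infty$ and $z^k/t_k\to z_0$. Since $\eta h>0$, the row of $x^k$ is eventually positive, and then $x^k=0$. The second equation in (3.4) shows that the corresponding values of $\kappa$ tend to zero. The first gives $s_k\to\sigma>0$. The third shows that $u_k$ is bounded, because $B$ is invertible. Hence $g^k>0$ for large $k$. This forces $\kappa=-1$, a contradiction. $\square$

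**LEMMA 3.3.** *Suppose that $\mathrm{LCP}(L,q)$ has no solution. Then:*

*(a) For each $\kappa\in(0,1)$, there exist $g>0$ and a solution $x$ of $\mathrm{LCP}(M,q_x+f(g)h)$ that together satisfy (3.4).*

*(b) $\sigma>0$ and $\gamma>0$.*

*Proof.* Put $L_\kappa(g,x):=L(g,x)-(1+\kappa)(Jg,0)$, and let $z=(g,x)$ solve $\mathrm{LCP}(L_\kappa,q')$ for some $q'$. If $g$ is on the boundary of its cone, then $Jg\ge0$ and $\langle g,Jg\rangle=0$, so $z$ solves $\mathrm{LCP}(L,q')$. If $g>0$, its row vanishes. Then (3.4) holds for $q'$, and in particular $q'_t<0$.

For $q'=e$ and $q'=0$, only the first case can occur. When $q'=e$, cone invariance gives $z=0$. When $q'=0$, we get $z=tz_0$ with $t\ge0$. The $s$-coordinate of $L_\kappa z$ is then $-\kappa t$, so again $z=0$. By Theorem 2.1, $\mathrm{LCP}(L_\kappa,q)$ has a solution. It must have $g>0$, which proves (a) and shows that $\sigma>0$.

From (3.4) we get $0<t\le\sigma/(1-\kappa)+\gamma/\kappa$. Letting $\kappa\to0$ gives $\gamma\ge0$. Hence every problem with $\gamma<0$ is solvable. By Lemma 3.2, so is every problem with $\gamma=0$ and $\sigma>0$. This proves (b). $\square$

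We now relate the $\mathbf Q$-property of $L$ to the behavior of $M$ near the single vector $-h$. Consider two conditions.

**(Y)** Whenever $\|c-e\|\le\delta$, the problem $\mathrm{LCP}(M,-Mc)$ has a solution of trace at least $\Phi$.

**(N)** There is a $w\in V$ such that $x_k\to e$ whenever $0<\tau_k\to0$ and $x_k$ solves $\mathrm{LCP}(M,-h+\tau_kw)$.

**PROPOSITION 3.4.** *If* (Y) *holds, then $L$ has the $\mathbf Q$-property.*

*Proof.* Suppose that $\mathrm{LCP}(L,q)$ has no solution, so that $\sigma,\gamma>0$. Let $\rho$ be the least real number with $q_x+\rho h\ge0$.

*Step 1: bounds in terms of $\rho$.* With $x=0$, the equations (3.4) read

$$s=\frac\sigma{1-\kappa},\qquad t=s+\frac\gamma\kappa,\qquad(\kappa I-B)u=-q_u .$$

We claim that they have a solution $g^-$ with $\|u\|^2=ts$ for some $\kappa\in(0,\kappa_1]$. On $(0,\kappa_1)$, the solution is unique and continuous in $\kappa$, and $\|u\|^2<ts$ near $\kappa=0$. If equality never occurs on this interval, then $u$ stays bounded as $\kappa\to\kappa_1$. A limit point solves the equations at $\kappa_1$ and has $\|u\|^2\le ts$. Adding a suitable multiple of an eigenvector of $B$ for $\kappa_1$ produces equality. This proves the claim.

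Since $ts\to\infty$ as $\kappa\to1$, the same argument gives a solution $g^+$ with $\|u\|^2=ts$ for some $\kappa\in[\kappa_2,1)$.

If $f(g^\pm)\ge\rho$, then $(g^\pm,0)$ solves $\mathrm{LCP}(L,q)$. Hence $f(g^\pm)<\rho$. By (3.2), $\rho>0$ and $f_0(g^\pm)\le1.01\rho$. Now $f_0(g^+)\ge\frac43\sigma$ and $f_0(g^-)\ge\frac12\gamma$. Also, the $u$-component of $g^-$ has norm at most $\rho/\sqrt\eta$. Using the equation for that component, we obtain

$$\sigma\le0.76\rho,\qquad\gamma\le2.02\rho,\qquad\|q_u\|\le\rho/\sqrt\eta,\qquad\|q_v\|\le3\sqrt\eta\,\rho .\tag{3.5}$$

*Step 2: location of $q_x$.* Take $(g,x)$ from Lemma 3.3(a) with $\kappa=100\eta$. By (3.4) and (3.5),

$$f_0(g)=(1+\eta)s+\frac\gamma{100}\le\frac{1+\eta}{1-100\eta}\,\sigma+\frac\gamma{100}\le0.79\rho ,$$

so $f(g)\le0.8\rho$. From $x\le(\operatorname{tr}x)e$ we get $Mx\le(\operatorname{tr}x)h$. Hence $q_x+(f(g)+\operatorname{tr}x)h\ge0$. By the definition of $\rho$,

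$$m:=\frac{\operatorname{tr}x}r\ge\frac\rho{5r}.$$

On the other hand, (3.4) gives $Dx=101\eta v+q_v$. By (3.2) and (3.5), $\|Dx\|\le50\sqrt\eta\,\rho$. Therefore

$$\|x-me\|\le32r\|Dx\|\le8000r^2\sqrt\eta\,m<\delta m .$$

In particular $x>0$, so the row of $x$ vanishes. Putting $\mu:=m+f(g)$ and $c:=(x+f(g)e)/\mu$, we have

$$q_x=-\mu Mc,\qquad\|c-e\|\le\delta,\qquad\mu\ge\frac\rho{5r}.$$

*Step 3: construction of a solution.* By (Y) and homogeneity, $\mathrm{LCP}(M,q_x)$ has a solution $\hat x$ with $\operatorname{tr}\hat x\ge\mu\Phi$. Then $\hat\alpha:=\alpha(\hat x)\ge5\rho/\sqrt\eta$. At the point $(0,\hat x)$, the row of $g$ is

$$(\hat\alpha-\sigma,\ \ \hat\alpha-\sigma+\gamma,\ \ q_u-E\hat x).$$

Its first two coordinates are at least $\hat\alpha-\rho$. Its last component has norm at most $\rho/\sqrt\eta+\hat\alpha/3\le\hat\alpha-\rho$. So this row lies in the cone, and $(0,\hat x)$ solves $\mathrm{LCP}(L,q)$. This is a contradiction. $\square$

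**PROPOSITION 3.5.** *If* (N) *holds, then $L$ does not have the $\mathbf Q$-property.*

*Proof.* For $\eta\le\kappa\le\frac13$, put

$$\psi(\kappa):=\frac{1+\eta}{1-\kappa},\qquad A(\kappa):=1-\frac{2+\eta/\kappa}{4-\psi(\kappa)} .$$

On this interval, $1<\psi<2$ and $0<\psi'<3$, so $|A'|\le\frac1{2\eta}+\frac94\le\frac1\eta$. The numbers $\alpha_1:=A(\kappa_1)$ and $\alpha_2:=A(\kappa_2)$ are within $0.01$ of $\frac16$ and $\frac14$, respectively. Define $q^k$ by

$$q_t=-1,\qquad q_s=0,\qquad q_u=(0,\eta^7\alpha_1,0,\eta^7\alpha_2,0),\qquad q_x=-2h+w/k .$$

Here $\sigma=\gamma=1$. Suppose that each $\mathrm{LCP}(L,q^k)$ has a solution $(g^k,x^k)$. By Lemma 3.2, we may assume that these converge to a solution $(g,x)$ of the limiting problem.

Put $\xi_k:=2-f(g^k)$ and $\xi:=2-f(g)$. Then $x^k$ solves $\mathrm{LCP}(M,-\xi_kh+w/k)$. If $\xi>0$, we apply (N) to $x^k/\xi_k$ and get $x=\xi e$. If $\xi\le0$, then $x=0$ by Proposition 2.2. In both cases $Dx=0$, and $\alpha:=\alpha(x)$ satisfies

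$$4\alpha=(2-f(g))^+,\qquad 0\le\alpha\le\tfrac12 .\tag{3.6}$$

Since $2s+\alpha-1\ge0$, we have $g\neq0$. So (3.4) holds for some $\kappa\ge-1$. Its first two equations give $\kappa<1$ and $\kappa\ne0$. If $\kappa<0$, then $t\le\frac1{1+|\kappa|}-\frac1{|\kappa|}<0$, which is impossible. Hence $0<\kappa<1$, and $g$ is a boundary point. Moreover $s\ge\frac12$ and $t\ge\frac32$, so $\|u\|^2\ge\frac34$. The third equation in (3.4) gives $v=0$ and

$$b_j=8(\kappa-\kappa_j)a_j,\qquad 8(\kappa-\kappa_j)^2a_j=\eta^7(\alpha-\alpha_j)\qquad(j=1,2).\tag{3.7}$$

If $|\kappa-\kappa_j|\ge\eta^3$, then (3.7) gives $|a_j|,|b_j|\le\eta$. This cannot hold for both indices, because $\|u\|^2\ge\frac34$. Let $j$ be the unique index with $|\kappa-\kappa_j|<\eta^3$. Then $|b_j|\le8\eta^3|a_j|$, and hence $|a_j|\ge0.8$. Consequently $a_1+a_2$ has the sign of $a_j$ and modulus at least $\frac12$.

By (3.4), $f(g)=\psi(\kappa)(1-\alpha)+\eta/\kappa+\eta(a_1+a_2)$. Substituting in (3.6) and solving for $\alpha$, we get

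$$\alpha=\Big(A(\kappa)-\frac{\eta(a_1+a_2)}{4-\psi(\kappa)}\Big)^+ .$$

Here $|A(\kappa)-\alpha_j|\le\eta^2$, while the subtracted term has the sign of $a_j$ and modulus at least $\eta/6$. Since $\alpha_j>0$, it follows that $a_j(\alpha-\alpha_j)<0$. But (3.7) gives $a_j(\alpha-\alpha_j)\ge0$. Thus some $\mathrm{LCP}(L,q^k)$ has no solution. $\square$

## 4. Reduction to cone invariant transformations

Now let $N$ be an arbitrary linear transformation on $V$. Let $p\in V$, $0<\delta\le1$, and $\nu\ge1+\|N\|+\|p\|$. We shall convert the following conditions into (Y) and (N).

**(A)** Whenever $\|q\|\le\delta$, the problem $\mathrm{LCP}(N,p+q)$ has a solution of trace at most $1$.

**(B)** For some $w\in V$, the problem $\mathrm{LCP}(N,p+\tau w)$ is unsolvable for all sufficiently small $\tau>0$.

Let $0<\varepsilon\le\frac14$. Consider the problem on $V\times V\times R^4$ with variables $X=(x,x',b,b',z,\omega)$ and the rows below, where $\xi$ abbreviates $b+\omega-1$:

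$$\begin{array}{c|l}
\text{variable}&\text{row}\\\hline
x& Nx+x'+\xi p-b(N+\nu I)e\\
x'& x'-\nu x+7\nu\xi e\\
b& b+\omega-1\\
b'& b'+\omega-2\\
z& z-\operatorname{tr}x+2\xi\\
\omega& \omega-\varepsilon+z-rb-5(1+b-b')
\end{array}$$

Write these rows as $M_1X+p_1$. The linear part $M_1$ does not depend on $\varepsilon$, and summing the norms of its blocks gives $\|M_1\|<50\nu r$. Put $T:=200\nu^2r^2$. For $w\in V$, write $\bar w$ for the vector with $w$ in the row of $x$ and zeros elsewhere.

**LEMMA 4.1.**

*(a) If $\theta\ge0$ and $\|w\|\le1$, then every solution of $\mathrm{LCP}(M_1,p_1+\bar w+\theta e)$ has trace less than $T$.*

*(b) The only solution of $\mathrm{LCP}(M_1,p_1)$ with $\omega\le1$ is*

$$X^*=\big((1-\varepsilon)e,\ \nu(1-\varepsilon)e,\ 1-\varepsilon,\ 2-\varepsilon,\ r(1-\varepsilon),\ \varepsilon\big).$$

*(c) If* (B) *holds with the vector $w$, then for small $\tau>0$ every solution of $\mathrm{LCP}(M_1,p_1+\tau\bar w)$ has $\omega\le1$.*

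*(d) If* (A) *holds and each of the six components of $q$ has norm at most $\delta/24$, then $\mathrm{LCP}(M_1,p_1+q)$ has a solution with $\omega>1$ and trace less than $3$.*

*Proof.* (a) We have $b=(1-\omega-\theta)^+\le1$ and $b\le b'=(2-\omega-\theta)^+\le2$. The last row gives $\omega\le r+6$, so $-1\le\xi\le7r$. Subtract the row of $x'$ from the row of $x$ and take the inner product with $x$. The terms in $\theta$ cancel, and we get

$$\|x\|^2\le\langle x,(N+\nu I)x\rangle\le\langle x,\ b(N+\nu I)e+7\nu\xi e-\xi p-w\rangle\le59\nu r^{3/2}\|x\| .$$

Thus $\operatorname{tr}x\le59\nu r^2$. Next, $x'=(\nu x-7\nu\xi e-\theta e)^+$ has trace at most $66\nu^2r^2$, and $z\le\operatorname{tr}x+2$. Adding these bounds gives $\operatorname{tr}X\le196\nu^2r^2$.

(b) If $\omega\le1$, then $b=1-\omega$, $b'=2-\omega$, $\xi=0$, and $x'=\nu x$. The row of $x$ becomes $(N+\nu I)(x-be)$. Since $N+\nu I$ is positive definite, $x=be$. Then $z=rb$, and the last row is $\omega-\varepsilon$. Hence $X=X^*$. Conversely, all rows vanish at $X^*$.

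(c) Suppose that $\omega>1$. Then $b=0$, $\xi=\omega-1$, and $b'=(1-\xi)^+$. The last row vanishes, so

$$1-\varepsilon+\xi+z=5\min\{\xi,1\}.$$

Hence $\xi\ge\frac18$ and $z<5\xi$. The row of $z$ now gives $\operatorname{tr}x<7\xi$, and so $x'=0$. Thus $x/\xi$ solves $\mathrm{LCP}(N,p+(\tau/\xi)w)$. Since $0<\tau/\xi\le8\tau$, this is impossible for small $\tau$.

(d) Take $x'=0$ and $b=z=0$. Choose $b'$ and $\omega$ so that their rows vanish. This gives

$$4\xi=1-\varepsilon-5q_{b'}+q_\omega,\qquad b'=1-\xi-q_{b'},\qquad\omega=1+\xi .$$

Hence $\frac18\le\xi\le\frac5{16}$ and $b'>0$. By (A), the problem $\mathrm{LCP}(N,\xi p+q_x)$ has a solution $x$ with $\operatorname{tr}x\le\xi$. With this $x$, the rows of $x'$, $b$, and $z$ are positive. So $X$ is a solution, and $\operatorname{tr}X\le\xi+2+\frac1{24}<3$. $\square$

We next make the problem cone invariant by adding a large transformation of rank one. This adapts the classical device of adding a constant to all payoffs of a game; see [4], [10].

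**PROPOSITION 4.2.** *From $N,p,\delta,\nu$ one can construct a transformation $\widehat N$ leaving*

$$\widehat K:=\mathcal L_+^{2n+11}\times K\times K\times R_+^5$$

*invariant, such that:*

*(i) The solutions of $\mathrm{LCP}(\widehat N,0)$ form a single ray.*

*(ii) If* (A) *holds, then $\widehat N$ has the $\mathbf Q$-property.*

*(iii) If* (B) *holds, then $\widehat N$ does not have the $\mathbf Q$-property.*

*For fixed $\delta$ and $\nu$, the map $(N,p)\mapsto\widehat N$ is affine. For rational data over a product of Lorentz cones and half-lines, $\widehat N$ is computable in polynomial time.*

*Proof.* Let $W:=V\times V\times R^5$, with elements $Z=(X,x_0)$. This algebra has dimension $2n+5$ and rank $2r+5$. Put

$$\beta:=50\nu r,\qquad\delta':=\frac\delta{4\cdot10^6\,\nu^3r^5}.$$

Let $\Phi$ be the number given by (3.1) for the algebra $W$ and the tolerance $\delta'$, and take $\varepsilon:=1/\Phi$. Define

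$$M_2Z:=(M_1X,0)+\beta(\operatorname{tr}Z)e,\qquad p_2:=(p_1,0)-\beta Te .$$

Since $\beta>\|M_1\|$, we have $M_2Z>0$ whenever $0\ne Z\ge0$. Also,

$$M_2Z+p_2=(M_1X+p_1+\theta e,\ \theta),\qquad\text{where }\theta=\beta(\operatorname{tr}Z-T).\tag{4.1}$$

By Lemma 4.1(a) and (b), the point $Z^*:=(X^*,T-\operatorname{tr}X^*)$ is positive and $M_2Z^*=-p_2$. In each of the seven factors of $W$, it is a positive multiple of the unit. Let $\Delta$ multiply each factor by the corresponding number, so that $\Delta e=Z^*$, and put $M:=M_2\Delta$.

Then $M$ is cone invariant, has the $\mathbf R_0$-property, and satisfies $Me=-p_2$. A point $Z$ solves $\mathrm{LCP}(M_2,q)$ if and only if $\Delta^{-1}Z$ solves $\mathrm{LCP}(M,q)$. Moreover $\|M_2\|\le8r\beta$ and $\|\Delta\|\le T$, so $\|M\|\delta'\le\delta/(50r)$.

Assume (A), and let $\|c-e\|\le\delta'$. Then $-Mc=p_2+(q,q_0)$ with $\|(q,q_0)\|\le\delta/(50r)$. Lemma 4.1(d) applies to $q-q_0e$ and gives a point $X$ with $\omega>1$ and $\operatorname{tr}X<3$. Choose $x_0>0$ so that $\theta=-q_0$. By (4.1), $Z=(X,x_0)$ solves $\mathrm{LCP}(M_2,-Mc)$. Since $\operatorname{tr}(\Delta^{-1}Z)\ge\omega/\varepsilon>\Phi$, condition (Y) holds for $M$ and $\delta'$.

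Assume (B), and let $Z$ solve $\mathrm{LCP}(M_2,p_2+\tau(\bar w,0))$ with $\tau>0$ small. Then $\theta\ge0$. If $\theta>0$, then $x_0=0$ and $\operatorname{tr}X>T$, contrary to Lemma 4.1(a). Hence $\theta=0$ and $\operatorname{tr}Z=T$. By Lemma 4.1(c), $\omega\le1$. These solutions are bounded, and by Lemma 4.1(b) their only limit point as $\tau\to0$ is $Z^*$. Thus (N) holds for $M$.

Let $\widehat N$ be the transformation (3.3) built from $M$ and $\delta'$. Items (i)–(iii) follow from Lemma 3.1 and Propositions 3.4 and 3.5. The last two assertions follow from the formulas, since $\Delta$ and all the constants are fixed rational expressions in $r,\delta,\nu$. $\square$

**THEOREM 4.3.** *Let $N$ be a linear transformation on an $n$-dimensional Euclidean Jordan algebra with cone $K$, and let $C\ge1$. There is an explicit $\widehat N\in\Pi(\widehat K)$, whose homogeneous problem has a single ray of solutions, such that:*

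*(a) If $\widehat N$ has the $\mathbf Q$-property, then so does $N$.*

*(b) If every $\mathrm{LCP}(N,q)$ has a solution with $\|x\|\le C\|q\|$, then $\widehat N$ has the $\mathbf Q$-property.*

*In particular, suppose that $N$ has the $\mathbf R_0$-property or that $K=R^n_+$. Then, for all sufficiently large $C$, the transformation $\widehat N$ has the $\mathbf Q$-property if and only if $N$ does.*

*Proof.* Apply Proposition 4.2 with $p=0$ and $\delta=1/(rC)$. The hypothesis of (b) implies (A). By homogeneity, failure of the $\mathbf Q$-property for $N$ implies (B). This proves (a) and (b).

If $N$ has the $\mathbf R_0$-property, the ratio $\|x\|/\|q\|$ is bounded over all solutions with $q\neq0$. Otherwise, normalizing and passing to a limit would give a nonzero solution of $\mathrm{LCP}(N,0)$. If $K=R^n_+$, Carathéodory's theorem shows that a solvable problem has a solution using linearly independent columns of $[I,-N]$. There are finitely many such sets of columns, so again a uniform bound exists. $\square$

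## 5. The complexity of the $\mathbf Q$-property

To encode a sentence, we need to control $q$ exactly. The next lemma lets us confine $q$ to any open polyhedral cone.

**LEMMA 5.1.** *Let $N$ be invertible on $V$, let $\varphi_1,\dots,\varphi_k$ be linear functionals, and put*

$$\Omega:=\{q:\ \varphi_j(q)<0\text{ for all }j\}.$$

*Let $C\ge1$ bound the norms of $N$, $N^{-1}$, and the $\varphi_j$. There are explicit data $(N_1,p,\delta)$ on $V^3\times R^{2k+5}$ such that:*

*(a) If $\mathrm{LCP}(N,q)$ has a solution with $\|x\|\le C\|q\|$ for every $q\in\Omega$, then these data satisfy* (A).

*(b) If $\mathrm{LCP}(N,q)$ is unsolvable for some $q\in\Omega$, then these data satisfy* (B).

*For fixed $N$, $k$, and $C$, the transformation $N_1$ is affine in the $\varphi_j$, while $p$ and $\delta$ do not depend on them.*

*Proof.* Take a variable $x\in V$ and scalar variables $\lambda,\mu,c_j,c_j'$ for $1\le j\le k$. With $\tilde x:=x-\lambda e$, their rows are

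$$\begin{array}{c|l}
\text{variable}&\text{row}\\\hline
x&N\tilde x+\mu e\\
\lambda&1-\lambda\\
\mu&1-\mu\\
c_j&c_j+c_j'-1-\varphi_j(N\tilde x)\\
c_j'&c_j+c_j'-1
\end{array}$$

Add five variables that occur in no row, and give them the rows

$$\tilde x+\tfrac12e,\quad\ N\tilde x+\tfrac12e,\quad\ \tfrac32-\lambda-\mu,\quad\ \sum_jc_j'-\lambda+\tfrac12,\quad\ \sum_jc_j-\mu+\tfrac12 .\tag{5.1}$$

These five variables can always be set to zero, so their rows act simply as inequality constraints. Let $N_1$ be the linear part of the whole system and $p'$ its constant part. Put

$$p:=\frac{p'}{2(r+k+1)},\qquad\delta:=\frac1{20C^3(r+k+1)}.$$

(a) By homogeneity, it suffices to perturb $p'$ by a vector of norm at most $1/(10C^3)$ and find a solution of trace at most $2(r+k+1)$. Let $q$ be the perturbation of the row of $x$. Let $d_j$ be the perturbation of the row of $c_j$ minus that of the row of $c_j'$.

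*Case 1: some $d_j\le0$.* Take $x=0$ and $\lambda=0$, and choose $\mu$ so that its row vanishes. The row of $x$ is then positive.

*Case 2: all $d_j>0$ and $q\notin\Omega$.* Take $\mu=0$, choose $\lambda$ so that its row vanishes, and put $x=\lambda e-N^{-1}q$. Then $x>0$ and its row is zero.

*Case 3: all $d_j>0$ and $q\in\Omega$.* Take $\lambda=\mu=0$, and let $x$ solve $\mathrm{LCP}(N,q)$ with $\|x\|\le C\|q\|$.

In every case, $\|\tilde x\|$, $\|N\tilde x\|$, and $|\varphi_j(N\tilde x)|$ are at most $0.1$, and $0\le\lambda,\mu\le1.1$. The row of $c_j$ exceeds that of $c_j'$ by

$$D_j:=d_j-\varphi_j(N\tilde x).$$

If $D_j\le0$, set $c_j'=0$ and choose $c_j$ so that its row vanishes. If $D_j>0$, set $c_j=0$ and choose $c_j'$ so that its row vanishes. The complementarity conditions for the pair then hold, and its nonzero member lies in $[0.8,1.2]$.

In Case 1, some $D_j\le0$, so $\sum c_j\ge0.8$. In Case 2, some $D_j=d_j+\varphi_j(q)$ is positive, so $\sum c_j'\ge0.8$. Hence the perturbed rows (5.1) are nonnegative in all three cases. The trace of the resulting solution is at most $1.2r+1.1+1.2k$, as required.

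(b) Let $q\in\Omega$ be unsolvable. Let $w$ have $q$ in the row of $x$, the number $-\frac12\varphi_j(q)$ in the row of $c_j$, and zeros elsewhere. Suppose that $\mathrm{LCP}(N_1,p'+\tau w)$ has a solution, where $\tau>0$ and $\tau\|q\|<\frac12$. Then $\lambda,\mu\in\{0,1\}$, and by (5.1) they are not both $1$.

If $\lambda=\mu=0$, then $x/\tau$ solves $\mathrm{LCP}(N,q)$, which is impossible.

If $\lambda=1$, the first constraint in (5.1) gives $x>0$, so $N\tilde x=-\tau q$. Then $D_j=\frac\tau2\varphi_j(q)<0$, and hence $c_j'=0$, for all $j$. This violates the fourth constraint.

If $\mu=1$, the second constraint makes the row of $x$ positive, so $\tilde x=x=0$. Then $D_j=-\frac\tau2\varphi_j(q)>0$, and hence $c_j=0$, for all $j$. This violates the fifth constraint. $\square$

We now describe the systems to be encoded. Let $V_0$ be a product of copies of $\mathcal L(R)$, with $J$ acting on each factor. Let $\Lambda:V_0\to R^m$ be linear, let $b:R^n\to R^m$ be affine ($n=0$ is allowed), and let $\beta\ge1$. Assume that

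$$\|\Lambda\|\le\tfrac12,\qquad\|b(a)\|\le1\ \text{ on }[0,1]^n,\qquad\|x\|\le\beta\|\Lambda x\|\ \text{ for }x\ge0 .\tag{5.2}$$

Call $a\in[0,1]^n$ *attainable* if there is an $x$ with

$$x\ge0,\qquad\langle x,Jx\rangle=0,\qquad\Lambda x=b(a).\tag{5.3}$$

By (5.2), the attainable points form a closed set. In the Appendix we check that each condition $\exists y\in[0,1]^k\ \varphi(a,y)$ with $\varphi$ closed can be put in this form.

**LEMMA 5.2.** *From data satisfying (5.2), one can construct an invertible $N$ on $R^{n+2}\times V_0\times\mathcal L(R^m)$ and an open polyhedral cone $\Omega$ such that:*

*(a) If every $a\in[0,1]^n$ is attainable, then for each $q\in\Omega$ the problem $\mathrm{LCP}(N,q)$ has a solution of norm at most $2\beta\|q\|$.*

*(b) Otherwise, $\mathrm{LCP}(N,q)$ is unsolvable for some $q\in\Omega$.*

*Proof.* Define

$$N(z,x,g):=\big(z,\ \ Jx+\Lambda^T\Lambda x,\ \ (0,0,\Lambda x)-g\big).$$

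This is invertible, because $J$ is an isometry and $\|\Lambda^T\Lambda\|<1$. Let $b(\rho,a)$ be the linear map with $b(1,a)=b(a)$. Every $q$ can be written uniquely as

$$q=\big((\rho,a,\sigma),\ \ -\Lambda^Tb+\epsilon_1,\ \ (\rho,\sigma,-b)+\epsilon_2\big),\qquad b=b(\rho,a),\tag{5.4}$$

and $\rho,a,\sigma,\epsilon_1,\epsilon_2$ are linear functions of $q$. Let $d$ be the dimension of the whole space. Define $\Omega$ by requiring that $0<a_i<\rho$ for all $i$, that $0<\sigma<\rho$, and that every coordinate of $\epsilon_1$ and $\epsilon_2$ have modulus less than $\sigma/(200\beta d)$. On $\Omega$ we then have $\|\epsilon_1\|,\|\epsilon_2\|\le\sigma/(100\beta)$.

(a) Let $q\in\Omega$. By homogeneity, assume that $\rho=1$. Consider

$$F(x):=\langle x,Jx\rangle+\|\Lambda x-b\|^2+2\langle\epsilon_1,x\rangle .$$

On the cone, the first term is nonnegative. So (5.2) shows that $F$ attains its minimum over the cone at some $x$. The first-order optimality conditions at $x$ are exactly the complementarity conditions for the second factor.

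Put $\zeta:=\|\Lambda x-b\|$, so that $\|x\|\le\beta(1+\zeta)$. Let $x^0$ satisfy (5.3), so that $\|x^0\|\le\beta$. From $F(x)\le F(x^0)$ we get

$$\zeta^2\le2\|\epsilon_1\|\,(\|x\|+\|x^0\|)\le\frac{\sigma(2+\zeta)}{50}.$$

Since $\sigma<1$, this gives first $\zeta\le1$ and then $\zeta\le\frac14\sqrt\sigma$. It follows that $(1,\sigma,\Lambda x-b)+\epsilon_2$ lies in the Lorentz cone. Hence $(0,x,0)$ solves $\mathrm{LCP}(N,q)$, and its norm is at most $2\beta\le2\beta\|q\|$.

(b) Since the attainable set is closed, some $a\in(0,1)^n$ is unattainable. Take this $a$, with $\rho=1$, $\epsilon_1=0$, $\epsilon_2=0$, and $0<\sigma<1$. Then $q\in\Omega$. Any solution $(z,x,g)$ has $(1,\sigma,\Lambda x-b)\ge g\ge0$, and therefore

$$\|\Lambda x-b\|^2\le\sigma .$$

Complementarity in the second factor gives $\langle x,Jx\rangle=-\langle\Lambda x,\Lambda x-b\rangle$. If solutions existed for all such $\sigma$, the vectors $x$ would be bounded by (5.2). A limit point as $\sigma\to0$ would then satisfy (5.3), a contradiction. $\square$

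In the next theorem, the input consists of the list of factors of $K$ and a rational matrix $L$.

**THEOREM 5.3.** *Consider the problem of deciding whether a given $L\in\Pi(K)$ has the $\mathbf Q$-property.*

*(a) Over products of Lorentz cones and half-lines, this problem is $\forall\exists\mathbb R$-complete.*

*(b) Over the cones $\mathcal L^k_+\times R^l_+$, it is $\Pi_2^p$-hard.*

*Both hardness statements hold for transformations whose homogeneous problem has exactly one ray of solutions.*

*Proof.* (a) The $\mathbf Q$-property is expressed by a $\forall\exists$-sentence of polynomial size, and cone invariance by a universal sentence. Hence the problem lies in $\forall\exists\mathbb R$.

Given a sentence as in Theorem 2.3, apply Lemma 6.1, Lemma 5.2, Lemma 5.1, and Proposition 4.2 in turn. In Lemma 5.1, take $C\ge2\beta$. All the norms involved have rational upper bounds of polynomial bit size, so the construction takes polynomial time. The result is a cone invariant transformation whose homogeneous problem has one ray of solutions. It has the $\mathbf Q$-property if and only if the sentence is true.

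(b) It suffices to replace Lemma 5.2 by a construction over an orthant, since the later steps add only one Lorentz factor. Take a Boolean sentence

$$\forall y_1,\dots,y_n\ \exists y_{n+1},\dots,y_m\quad\varphi(y),$$

where $\varphi$ is a conjunction of clauses with three literals. For real $y,a,\rho$, interpret the literal $y_i$ as $y_i$ and its negation as $\rho-y_i$. Let $\Lambda y-b(\rho,a)$ list the following linear forms: $\frac23\rho\pm(y_i-a_i)$ for $i\le n$, and, for each clause, the sum of its literals minus $\frac12\rho$. Put

$$N(z,y,g):=(z,\,-y,\,\Lambda y-g),\qquad q=\big((\rho,a),\ \rho e+\epsilon,\ -b(\rho,a)+\epsilon'\big).$$

Then $N$ is invertible. Define $\Omega$ by requiring that $0<a_i<\rho$ and that all coordinates of $\epsilon$ and $\epsilon'$ have modulus less than $\rho/20$. For $q\in\Omega$, the problem is solvable exactly when some $y$ satisfies

$$y_i\in\{0,\rho+\epsilon_i\}\ \text{ for all }i,\qquad\Lambda y-b(\rho,a)+\epsilon'\ge0 .\tag{5.5}$$

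In that case $(0,y,0)$ is a solution of norm at most $\|q\|$.

Suppose that the sentence is true. For $i\le n$, declare the $i$th variable true when $a_i\ge\rho/2$, and extend this to a satisfying assignment. Give $y_i$ the value $\rho+\epsilon_i$ or $0$ according as the $i$th variable is true or false. With $\epsilon$ and $\epsilon'$ zero, the forms of the first kind would be at least $\rho/6$ and the clause forms at least $\rho/2$. The errors are at most $\rho/10$ and $\rho/5$, respectively, so (5.5) holds.

Suppose that the sentence is false, and fix an assignment of $y_1,\dots,y_n$ with no satisfying extension. Take $\rho=1$, $\epsilon=0$, and $\epsilon'=0$. Put $a_i=\frac34$ for the true variables and $a_i=\frac14$ for the false ones. Then (5.5) would force this assignment and satisfy every clause, so it has no solution.

Lemma 5.1 and Proposition 4.2 complete the reduction. $\square$

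**Remark.** Suppose that from each $L\in\Pi(K)$, with $K$ as in (a), one could compute in polynomial time a universal sentence equivalent to the $\mathbf Q$-property of $L$. Then $\forall\exists\mathbb R=\forall\mathbb R$. An existential criterion would similarly give $\forall\exists\mathbb R=\exists\mathbb R$.

Part (a) also shows that the $\mathbf Q$-problem for an arbitrary rational transformation, over any product of orthants, Lorentz cones, and semidefinite cones, reduces in polynomial time to the cone invariant case. Unlike Theorem 4.3, this reduction needs no bound on the solutions.

Our last result involves no complexity assumption.

**THEOREM 5.4.** *Let $S\subseteq[0,1]^k$ be a closed semialgebraic set. There exist a product $K$ of Lorentz cones and half-lines, and an affine family $\theta\mapsto L_\theta$, such that for every $\theta\in[0,1]^k$,*

$$L_\theta\in\Pi(K),\qquad\text{and}\qquad L_\theta\text{ has the }\mathbf Q\text{-property}\iff\theta\in S .$$

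*Proof.* A closed semialgebraic set is a finite union of sets each defined by finitely many nonstrict polynomial inequalities [2, Section 2.7]. By Lemma 6.1, there are data $\Lambda,b,\beta$ whose attainable set is $S$.

For each $\theta$ in the cube, apply Lemma 5.2 with $n=0$ and the constant vector $b(\theta)$. Alternative (a) of that lemma holds when $\theta\in S$, and alternative (b) holds otherwise. The transformation $N$ does not depend on $\theta$. By (5.4), the functionals defining $\Omega$ are affine in $\theta$.

Now apply Lemma 5.1 and Proposition 4.2, choosing $C\ge2\beta$ and $\nu$ uniformly over the cube. Both constructions are affine, so they produce the required family. $\square$

**Concluding Remarks.** In $\Pi(K)$, the absence of nonzero homogeneous solutions guarantees global solvability [8]. We have shown that, on product cones, a single ray of such solutions is enough to bring back the full difficulty of the general problem. Our construction uses a Lorentz factor of unbounded dimension, which suggests two questions.

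(1) Is the $\mathbf Q$-property $\forall\exists\mathbb R$-complete for completely positive maps on a single semidefinite cone?

(2) Does Theorem 5.3(a) remain true when the Lorentz factors have bounded dimension?

## 6. Appendix

This appendix supplies the normal form used in Section 5. The first half of the proof is the usual introduction of one variable for each subterm.

**LEMMA 6.1.** *Let $\varphi(a,y)$ be a closed formula, with real constants allowed. There are data $V_0,\Lambda,b,\beta$ satisfying (5.2) such that $a\in[0,1]^n$ is attainable if and only if $\varphi(a,y)$ holds for some $y\in[0,1]^k$. If the constants are integers, the data are rational and computable in polynomial time.*

*Proof.* Replacing "and" by $\min$ and "or" by $\max$, write $\varphi$ as $F(a,y)\ge0$, where $F$ is a term in $+,-,\times,\min,\max$. Introduce a variable and a defining equation for each subterm, including each $a_i$. Express $z=\min\{z_1,z_2\}$ by

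$$z+s_1=z_1,\qquad z+s_2=z_2,\qquad s_1s_2=0,\qquad s_1,s_2\ge0,$$

and treat $\max$ similarly. Require the variable for $F$ to be nonnegative.

Each variable can be confined to a bounded interval that incorporates its sign constraint. In the integer case, the endpoints have polynomial bit size. Rescale these intervals to $[0,1]$, and introduce one more variable for each product of two variables. After renaming, the condition says that some $y$ in a unit cube satisfies a system of affine equations in $(a,y)$ and equations of the form $y_l=y_iy_j$.

For $x\ge0$ in $V_0$, the condition $\langle x,Jx\rangle=0$ means that $ts=u^2$ in every factor. Represent each $y_i$ as the $t$-coordinate of a factor subject to $t+s=1$. This expresses $0\le y_i\le1$. For each equation $y_l=y_iy_j$, take two more factors and require by affine equations that they have the form

$$(y_i,\,y_j,\,u)\qquad\text{and}\qquad(1,\,y_l,\,u)$$

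with the same $u$. These can both be boundary points exactly when $y_l=y_iy_j$.

Suppose that $\ell$ factors have been used. In any solution, each has trace at most $2$. Adjoin one further factor and the equation $\operatorname{tr}x=2\ell$. This does not affect solvability, since the new factor can be taken of the form $(t,0,0)$.

Write all the affine equations as $\Lambda x=b(a)$. Multiply them by a small positive rational $c\le1$ so that the first two conditions in (5.2) hold. For $x\ge0$, the last equation gives $\|\Lambda x\|\ge c\operatorname{tr}x\ge c\|x\|$. So we may take $\beta=1/c$. $\square$
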